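# Expressiveness of Positive Rectifier Networks on Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden unit in a two-layer rectifier (ReLU) network is positive or negative according to the sign of its output weight. Networks with only positive units compute convex scores, and their decisions are disjunctions of half-spaces. On real inputs, this is a severe restriction. This paper asks what it costs on Boolean inputs. We show that on $\{0,1\}^d$, any negative ReLU and any threshold unit, with arbitrary real weights, equals a constant plus a sum of $O(d^2\log d)$ positive ReLUs. For bounded integer weights $O(d)$ units suffice, and this is optimal. Consequently, the functions with polynomial-size two-layer threshold networks are exactly the thresholds of $\|A\mathbf x+\mathbf c\|_1$ with polynomially many rows. The simulation extends to deep networks without adding a layer. In contrast, for inputs on a sphere in four dimensions, removing two negative units can require arbitrarily many positive ones.

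## 1. Introduction

The rectifier $R(t)=\max(0,t)$ commutes with positive scaling, so only the sign of an output weight matters in a two-layer network. Pan & Srikumar (2016) use this sign to separate the hidden units into *positive* and *negative* ones. They show that a network with $n$ positive units and no negative ones computes a disjunction of $2^n$ threshold units. Their exponential separation, their compression lemma and their notion of hidden layer equivalence all concern networks whose units have a single sign. We call a network *positive* if all its units are positive.

On real inputs, a positive network can only reject a convex set. On the Boolean cube this obstruction disappears, since every vertex can be cut off from the others by a hyperplane. But cutting off vertices one at a time takes exponentially many units. In this paper, we ask: *On Boolean inputs, how much smaller can negative units make a network?*

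For threshold units the corresponding question is trivial, because the negation of a threshold unit is another threshold unit on the cube. Rectifiers have no such symmetry. The function $-R(t)$ is concave, and one might expect a large gap. We show that the gap is only polynomial. Our contributions are:

1. We construct, for every two-layer ReLU or threshold network, a polynomially larger positive network with *exactly the same score* at every Boolean input. The weights may be arbitrary real numbers.
2. We deduce that two-layer threshold networks are polynomially equivalent to thresholds of an $\ell_1$ norm, and that thresholds of the Manhattan distance can have exponentially large sign-rank.
3. We show that for unit weights the construction is optimal up to a factor of $2+o(1)$, and that convex position of the inputs does not suffice for such a simulation.
4. We convert deep ReLU networks on Boolean inputs into input convex networks of the same depth. The overhead is polynomial for real weights at fixed depth, and for rational weights at any depth.

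### 1.1 Sign Constraints and Boolean Inputs: Related Work

Positive networks are the two-layer case of the input convex neural networks (ICNNs) of Amos et al. (2017). On real inputs, their sign constraint is costly even for convex targets. Gagneux et al. (2025) give a convex function that is computed with two hidden layers, but not by an ICNN of that depth. Bakaev et al. (2025) show that an ICNN needs $d-1$ hidden layers for the maximum of $d$ numbers, while two suffice without the constraint (Brunck et al., 2026).

On Boolean inputs, two-layer ReLU and threshold networks simulate each other with polynomial overhead when both signs are allowed (Martens et al., 2013; Williams, 2018). The usual simulation of a threshold unit subtracts one rectifier from another. Lower bounds for unconstrained ReLU networks on the cube appear in Mukherjee & Basu (2017), Williams (2018) and Krishnan & Mossel (2026). We know of no earlier result that removes the subtraction at polynomial cost and the same depth.

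The closest idea is that of Hammer & Rubin (1970), who make a quadratic objective convex without changing its values on the cube. A direct adaptation to a rectifier with integer input $t$ fills in rectifiers at all other integer offsets, producing a quadratic in $t$. The number of units then grows with the *magnitude* of the weights, which can be exponential in $d$. One cannot first pass to an equivalent small-weight network: Chattopadhyay & Mande (2018) prove that large hidden weights make two-layer threshold networks exponentially more compact.

Our construction depends instead on the number of *binary digits* of the weights. Processing weights one binary scale at a time is familiar from threshold circuit complexity (e.g. Hansen & Podolskii, 2010), and Yarotsky (2017) refines the square function dyadically using depth. What we add is a recursion that stays within one layer and whose correction terms all have the same sign.

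## 2. What do positive ReLUs express?

Until Section 4, networks have one hidden layer. Unless stated otherwise, the input is $\mathbf x\in\{0,1\}^d$ with $d\ge2$, and equality of functions means equality on this cube. A *literal* is one of the functions $x_i$ or $1-x_i$. We write $[E]\in\{0,1\}$ for the indicator of $E$, and set $\operatorname{sgn}(t)=2[t\ge0]-1$. The *score* of a network is an affine function of its hidden outputs, and its prediction is the sign of the score. Logarithms are to base two.

### 2.1 Threshold units

An *integer form* is a function $t(\mathbf x)=b+\sum_i m_ix_i$ with integer $b$ and $m_i$. We measure it by two quantities, neither of which involves the bias:

- $B(t)$ is the total number of ones in the binary expansions of $|m_1|,\dots,|m_d|$.
- $K(t)=\lceil\log(1+\max_i|m_i|)\rceil$ is the length of the longest of these expansions.

Clearly $B(t)\le dK(t)$. We say that $t$ *describes* a real affine function $a$ if $[t\ge0]=[a\ge0]$ on the cube. By a classical theorem of Muroga et al. (1961), every $a$ is described by an integer form with coefficients of magnitude $2^{O(d\log d)}$. Thus we can always take $K(t)=O(d\log d)$.

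### 2.2 Positive rectifier networks

A *unit* is a function $R(a(\mathbf x))$ with $a$ affine. A positive network with $n$ units has the score

$$F(\mathbf x)=w_0+\sum_{k=1}^nR(a_k(\mathbf x)).\tag{1}$$

Let $\operatorname{cost}(F)$ be the least $n$ for which $F$ has this form on the cube. The cost is subadditive, and it is unchanged by adding a constant or multiplying by a positive number. An affine function $\ell$ has cost at most one, since $\ell=R(\ell+M)-M$ for large $M$. We can now state the main result.

**Theorem 1 (Main Theorem).** *Let $a$ be a real affine function described by the integer form $t$. Then each of $-R(a)$, $\operatorname{sgn}(a)$ and $-\operatorname{sgn}(a)$ has cost at most*

$$2B(t)+4K(t)+1.$$

*Consequently, the score of any two-layer network with $n$ ReLU or threshold hidden units has cost*

1. *$O(nd\log(W+1))$, if the hidden weights are integers of magnitude at most $W$, where $W\ge1$, and*
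2. *$O(nd^2\log d)$, if they are arbitrary real numbers.*

As an example, a negative unit on three inputs can be replaced by four positive ones:

$$\begin{aligned}-R(x_1+x_2+x_3-1)={}&-3+R(2-2x_1)+R(1+x_1-2x_2)\\&+R(x_1+x_2-2x_3)+R(x_1+x_2+x_3-2).\end{aligned}\tag{2}$$

The left side is concave and the right side is convex, yet they agree at all eight vertices. The construction uses the following standard way to switch a unit off.

**Lemma 1.** *The product of a literal and a unit is a unit.*

*Proof.* If $z$ is a literal and $M\ge\max_{\mathbf x}|a(\mathbf x)|$, then $zR(a)=R(a-M(1-z))$. ∎

The full proof of Theorem 1 is in the supplementary material. Its idea is to work with the *triangular function*, defined on the integers by

$$S(t)=\sum_{j\ge0}R(t-j)=\begin{cases}t(t+1)/2,&t\ge0,\\0,&t<0.\end{cases}$$

Since

$$-R(t)=S(t-1)-S(t),\tag{3}$$

it is enough to show that both $S$ and $-S$ are cheap on integer forms. Adding a literal to the argument of $S$ adds one unit, and subtracting a literal subtracts one unit. Either operation can make an odd coefficient even, so we are free to choose the sign of the correction. Once all the coefficients are even, we can halve them, again with a correction of either sign. After $K(t)$ rounds, the argument is constant.

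In Eq. (2), where $t=x_1+x_2+x_3-1$, the last unit is $S(t-1)$. The other terms give $-S(t)$. They arise by starting from $-S(2)=-3$ and subtracting the literals $1-x_1$, $1-x_2$ and $1-x_3$ from the argument in turn.

**Discussion.** Applying the theorem to $-F$ shows that networks with only negative units are equally expressive. The construction also needs little precision. If $a$ is an integer form whose parameters have magnitude at most $W$, then Eq. (3) and the recursion use only integers of magnitude polynomial in $d$ and $W$.

## 3. Comparing positive and unconstrained networks

Theorem 1 raises two further questions. Which classifiers have small positive networks? And how much of the overhead is unavoidable?

### 3.1 Converting between threshold and positive networks

The first question has an answer in terms of a well-studied circuit class.

**Theorem 2.** *For a family of functions $f_d:\{0,1\}^d\to\{\pm1\}$, the following are equivalent, where "small" means of size polynomial in $d$:*

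1. *$f_d$ is computed by a small two-layer threshold network.*
2. *$f_d$ is computed by a small positive network.*
3. *$f_d(\mathbf x)=\operatorname{sgn}(\|A\mathbf x+\mathbf c\|_1-\theta)$ for a small matrix $A$.*
4. *$f_d$ is computed by a small two-layer ReLU network.*

*Proof.* Theorem 1 shows that 1 implies 2.

To see that 2 implies 3, substitute $R(a)=|a/2|+a/2$ in Eq. (1). Collect the affine terms into one function $\ell$, and write $\ell=|\ell+M|-M$ for large $M$. This gives

$$F(\mathbf x)=\|A\mathbf x+\mathbf c\|_1-\theta,\qquad\text{where $A$ has $n+1$ rows.}\tag{4}$$

Next, 3 implies 4 because $|a|=R(a)+R(-a)$.

The implication from 4 to 1 is known. For $a=b+\sum_iu_ix_i$, we have $R(a)=b[a\ge0]+\sum_iu_ix_i[a\ge0]$, and $x_i[a\ge0]=[a-M(1-x_i)\ge0]$ for large $M$. ∎

Pan and Srikumar ask for necessary and sufficient conditions under which an exponentially large disjunction can be compressed into a small rectifier network. Theorem 2 answers the Boolean-input version of their question up to polynomial factors. Compression is possible exactly when the function has a small two-layer threshold network, and positive units then suffice.

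The $\ell_1$ form also has a geometric consequence. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix whose entries are nonzero and have the given signs.

**Corollary 1.** *For infinitely many $D$, there are points $\mathbf p_i,\mathbf q_j\in\mathbb R^{18D+1}$, for $1\le i,j\le2^D$, and a radius $\theta$ such that the matrix $\operatorname{sgn}(\|\mathbf p_i-\mathbf q_j\|_1-\theta)$ has sign-rank $2^{\Omega(D^{1/4})}$.*

The proof, given in the supplementary material, applies Theorem 1 to the function of Chattopadhyay & Mande (2018). For Euclidean distances in $\mathbb R^k$, the corresponding sign-rank is at most $k+2$. Hence any Euclidean configuration with the same near and far pairs needs dimension $2^{\Omega(D^{1/4})}$.

### 3.2 How many positive units are needed?

The *activation pattern* of an input $\mathbf x$ is the set $\{k:a_k(\mathbf x)\ge0\}$. Our lower bounds combine Pan and Srikumar's use of this set as a certificate with a classical exchange argument for threshold functions (see Jeroslow, 1975).

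**Lemma 2.** *Let $F=\ell+\sum_kR(a_k)$ on $\mathbb R^d$, with $\ell$ affine. Suppose that $\mathbf x+\mathbf x'=\mathbf z+\mathbf z'$, that $F\ge0$ at $\mathbf x$ and $\mathbf x'$, and that $F<0$ at $\mathbf z$ and $\mathbf z'$. Then $\mathbf x$ and $\mathbf x'$ have different activation patterns.*

*Proof.* Suppose both have the pattern $\mathcal S$. The affine function $G=\ell+\sum_{k\in\mathcal S}a_k$ is at most $F$ everywhere, and equals $F$ at $\mathbf x$ and $\mathbf x'$. Then $0\le G(\mathbf x)+G(\mathbf x')=G(\mathbf z)+G(\mathbf z')<0$, a contradiction. ∎

**Theorem 3.**

1. *Let $s(\mathbf x)=\sum_ix_i-\lfloor d/2\rfloor$. Then*
$$d-\log(d+1)\le\operatorname{cost}(-R(s))\le2d+4.$$
*The same lower bound holds for every positive network that merely makes the same predictions as $\operatorname{sgn}(-R(s)-R(-s))$.*

2. *For every $N\ge2$, there are $N^2$ labeled points on a sphere in $\mathbb R^4$ that are classified by two negative units, but by no positive network with fewer than $(N-1)/2$ units.*

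The first part shows that the $O(d)$ cost per unit for bounded weights is optimal. Its proof shows that all points of the middle slice of the cube must have distinct activation patterns.

The second part shows that convex position does not explain Theorem 1. Points on a sphere can also be cut off one at a time, so every labeling of them has a positive network. The hard labeling tests whether two numbers in $\{1,\dots,N\}$ are equal, each being encoded as a point on a circle. If the same numbers are encoded in binary, Theorem 1 gives a positive network with $O(\log N)$ units. Both parts are proved in the supplementary material.

## 4. Equivalence of Deep Networks

Now consider networks with $L$ hidden layers, each of which reads only the layer below. We call such a network *positive* if all weights above the first hidden layer, including the output weights, are nonnegative. Biases are unrestricted. These are ICNNs without skip connections.

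With extra layers, a positive network can simulate a Boolean circuit by carrying every bit along with its complement. The next theorem shows that no extra layer is needed.

**Theorem 4.** *Let $F$ be the score of a ReLU network with $L$ hidden layers and $N$ hidden units in total. Then on $\{0,1\}^d$, $F$ is the score of a positive network with $L$ hidden layers, whose number of units is*

1. *$(N+d)^{O(L)}$, for arbitrary real parameters, and*
2. *$(N+d+p)^{O(1)}$, if the hidden weights and biases are ratios of $p$-bit integers. This exponent does not depend on $L$.*

Theorem 1 cannot simply be applied layer by layer, because hidden ReLU outputs are not Boolean. We therefore first write each hidden output as a linear combination of threshold gates of the same depth, by expanding it along paths through the network. In the rational case, we keep the paths short by computing the binary digits of earlier layers in parallel with the main computation. Theorem 1 then supplies each gate and its negative. The details are in the supplementary material.

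The proof also preserves the hidden layers. Every affine function of layer $l$ of the original network is a constant plus a nonnegative combination of layer $l$ of the new one. In particular, all the scores of a multiclass classifier can be reproduced at once.

## 5. Conclusions

We have shown that on Boolean inputs, negative hidden units save only a polynomial factor in the size of a two-layer rectifier network. The structured disjunctions studied by Pan and Srikumar therefore have the full power of two-layer threshold networks. Input convex networks likewise match unconstrained ones of the same depth.

Two quantitative questions remain open. For arbitrary real weights, we have only placed the worst-case cost of one negative unit between $\Omega(d)$ and $O(d^2\log d)$. We also do not know whether the overhead in Theorem 4 is polynomial when the weights are real and the depth is unbounded.

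---

# Supplementary Material

## Proof of Theorem 1

**Step 1: Four identities**

For every integer $t$ and every $z\in\{0,1\}$,

$$S(t+z)=S(t)+zR(t+1),\qquad S(2t+1)=4S(t)+R(t+1),\tag{5}$$

$$-S(t-z)=-S(t)+zR(t),\qquad -S(2t)=-4S(t)+R(t).\tag{6}$$

The identities on the left restate $S(t)-S(t-1)=R(t)$. In those on the right, every term vanishes for $t\le-1$. For $t\ge0$ they read

$$(2t+1)(t+1)=2t(t+1)+(t+1),\qquad -t(2t+1)=-2t(t+1)+t.$$

Every rectifier in Eqs. (5) and (6) carries a plus sign.

**Step 2: Both signs of the triangular function are cheap**

We claim that every integer form $t$ satisfies

$$\operatorname{cost}(S(t))\le B(t)+2K(t),\qquad\operatorname{cost}(-S(t))\le B(t)+2K(t).\tag{7}$$

We use induction on $K(t)$. If $K(t)=0$, then $t$ is constant and both costs are zero.

Otherwise, write $t=b+\sum_im_iz_i$, where $b$ is an integer, the $m_i$ are nonnegative integers, and $z_i\in\{x_i,1-x_i\}$. Let $I=\{i:m_i\text{ is odd}\}$ and $r=\sum_i\lfloor m_i/2\rfloor z_i$. Then

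$$t=b+2r+\sum_{i\in I}z_i.$$

Every integer shift $u$ of $r$ has $B(u)=B(t)-|I|$ and $K(u)=K(t)-1$.

For $S(t)$, write $b=2b'+1+\beta$ with $b'$ an integer and $\beta\in\{0,1\}$. With $u=b'+r$, we have

$$t=(2u+1)+\beta+\sum_{i\in I}z_i.$$

Remove the $z_i$ and $\beta$ one at a time using the first identity of Eq. (5), and then apply the second. Each correction is zero, a unit, or a literal times a unit. By Lemma 1, $S(t)$ equals $4S(u)$ plus at most $|I|+2$ units.

For $-S(t)$, write $b+|I|=2b''-\gamma$ with $b''$ an integer and $\gamma\in\{0,1\}$. With $v=b''+r$, we have

$$t=2v-\gamma-\sum_{i\in I}(1-z_i).$$

In the same way, Eq. (6) shows that $-S(t)$ equals $-4S(v)$ plus at most $|I|+2$ units.

In both cases, induction bounds the cost by

$$(B(t)-|I|)+2(K(t)-1)+(|I|+2)=B(t)+2K(t).$$

**Step 3: Real weights and threshold units**

Let $t$ describe $a$, and choose $M>2\max_{\mathbf x}|a(\mathbf x)|$. We claim that

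$$R(a)+R\big(M(t+\tfrac12)-a\big)=\tfrac M2\big(S(t+1)-S(t-1)\big).\tag{8}$$

The right side is $\frac M2(R(t+1)+R(t))$. Where $t\ge0$, we have $a\ge0$ and $M(t+\frac12)-a>0$, so both sides equal $M(t+\frac12)$. Where $t\le-1$, we have $a<0$ and $M(t+\frac12)-a\le-\frac M2+|a|<0$, so both sides vanish.

We also have $\operatorname{sgn}(a)=2R(t+1)-2R(t)-1$. Together with Eqs. (3) and (8), this gives

$$\begin{aligned}
-R(a)&=R\big(M(t+\tfrac12)-a\big)+\tfrac M2S(t-1)-\tfrac M2S(t+1),\\
\operatorname{sgn}(a)&=2R(t+1)+2S(t-1)-2S(t)-1,\\
-\operatorname{sgn}(a)&=2R(t)+2S(t)-2S(t+1)+1.
\end{aligned}$$

Up to a constant, each right side consists of one unit and two terms covered by Eq. (7). Each therefore has cost at most $2B(t)+4K(t)+1\le(2d+4)K(t)+1$.

The bounds for networks follow by subadditivity. If the weights of $a$ are integers of magnitude at most $W$, rounding its bias down gives a describing form with $K(t)\le\lceil\log(W+1)\rceil$. For real weights, we use the form with $K(t)=O(d\log d)$ from Section 2.1. ∎

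## Proof of Corollary 1

We use the following theorem of Chattopadhyay & Mande (2018). For infinitely many $D$, there is a function $f:\{0,1\}^D\times\{0,1\}^D\to\{\pm1\}$ of sign-rank $2^{\Omega(D^{1/4})}$ that is a *decision list of equalities*. That is, the $D$ coordinates are divided into ordered disjoint blocks, and $f(\mathbf x,\mathbf x')$ is determined by the first block on which $\mathbf x$ and $\mathbf x'$ agree. It takes a default value if there is no such block.

Number the blocks $1,2,\dots$ from last to first, and let $E_j$ indicate agreement on block $j$. Then $f=\operatorname{sgn}(F)$ for

$$F=c_0+\sum_{j\ge1}c_jE_j,\qquad c_j=\pm2^j,$$

with suitably chosen signs.

Suppose block $j$ has length $m$. Let $t_j$ be the difference of the two numbers that $\mathbf x$ and $\mathbf x'$ encode in binary on this block. Then $B(t_j)=2m$, $K(t_j)=m$, and

$$E_j=\tfrac12\big(\operatorname{sgn}(t_j)+\operatorname{sgn}(-t_j)\big).$$

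By Theorem 1, $\operatorname{cost}(c_jE_j)\le2(8m+1)\le18m$. Hence $\operatorname{cost}(F)\le18D$.

By Eq. (4), $F=\|A_1\mathbf x+A_2\mathbf x'+\mathbf c\|_1-\theta$ for matrices with $18D+1$ rows, after padding with zero rows if necessary. The points $\mathbf p_{\mathbf x}=A_1\mathbf x+\mathbf c$ and $\mathbf q_{\mathbf x'}=-A_2\mathbf x'$ have the required property. ∎

## Proof of Theorem 3

**Part 1.** Since $B(s)=d$ and $K(s)=1$, the upper bound follows from Eqs. (3) and (7).

For the lower bounds, let $F$ be an affine function plus $n$ units, and suppose that on the cube $F\ge0$ exactly where $s=0$. A positive network making the stated predictions gives such an $F$. So does a positive representation of $-R(s)$ with $n$ units, by taking $F=s-2R(s)=-|s|$.

Let $\mathbf x\ne\mathbf x'$ both satisfy $s=0$, and let $\mathbf z$ and $\mathbf z'$ be their coordinatewise minimum and maximum. Then $\mathbf z+\mathbf z'=\mathbf x+\mathbf x'$ and $s(\mathbf z)<0<s(\mathbf z')$. By Lemma 2, $\mathbf x$ and $\mathbf x'$ have different activation patterns. Therefore

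$$2^n\ge\binom d{\lfloor d/2\rfloor}\ge\frac{2^d}{d+1}.$$

**Part 2.** Choose angles $0<\phi_1<\dots<\phi_N<\pi$, and put

$$\mathbf x_{ij}=(\cos\phi_i,\sin\phi_i,\cos\phi_j,\sin\phi_j).$$

These points lie on the sphere of radius $\sqrt2$. Label $\mathbf x_{ij}$ positive exactly when $i=j$. The cosine is injective on $(0,\pi)$, so the labels are given by $\operatorname{sgn}(-R(x_1-x_3)-R(x_3-x_1))$.

Consider a positive network with $n$ units and the same predictions. For $j=i+1$, we have $\mathbf x_{ii}+\mathbf x_{jj}=\mathbf x_{ij}+\mathbf x_{ji}$. By Lemma 2, the activation pattern changes at each of the $N-1$ steps of the sequence $\mathbf x_{11},\dots,\mathbf x_{NN}$.

These points lie in order on a circle. A half-space meets that circle in an arc, which may be empty or the whole circle. Each unit therefore changes state at most twice along the sequence, and $2n\ge N-1$. ∎

## Proof of Theorem 4

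A *threshold circuit* is an acyclic circuit whose gates compute $[\alpha\ge0]$, where $\alpha$ is a real affine function of the inputs and earlier gates. Inputs have depth zero. We use one known fact: there is an absolute constant $c$ such that the binary digits of a sum of $k$ nonnegative $k$-bit integers can be computed by a threshold circuit of depth $c$ and size $k^{O(1)}$ (Chandra et al., 1984).

Simulations of constant-depth piecewise linear networks by threshold circuits go back to Maass (1997). We need to preserve the depth exactly, so we give a direct construction.

**Step 1: Expanding along paths**

For a hidden unit $v$, let $\alpha_v$ be its pre-activation, $\sigma_v=[\alpha_v\ge0]$ its state, and $h_v=\sigma_v\alpha_v$ its output. We build a threshold circuit with the following property for $l=1,\dots,L$:

> For each $v$ in layer $l$, the state $\sigma_v$ is a gate of depth at most $l$, and $h_v$ is a linear combination of gates of depth at most $l$.

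Suppose this has been done below layer $l$, and let $v$ lie in layer $l$. Then $\alpha_v$ is an affine function of inputs and gates of depth at most $l-1$. Thus we can add $\sigma_v$ as a gate of depth at most $l$.

A *base* for layer $l$ consists of a layer $j<l$ and inputs or gates $z_1,\dots,z_r$ of depth at most $l-1$, such that every output of layer $j$ is a linear combination of the $z_i$. The input layer $j=0$, with $z_i=x_i$, is always a base.

Given a base, substitute $h_u=\sigma_u\alpha_u$ repeatedly, from $v$ down to layer $j+1$, and then express the outputs of layer $j$ through the $z_i$. This writes $h_v$ as a linear combination of products $\sigma_v\zeta_1\cdots\zeta_k$. The factors $\zeta_i$ include at most one state from each layer strictly between $j$ and $l$, and at most one of $z_1,\dots,z_r$. Hence the number of products is at most

$$(r+1)(N+1)^{l-j}.\tag{9}$$

Every $\zeta_i$ has depth at most $l-1$. For $M>\max_{\mathbf x}|\alpha_v(\mathbf x)|$,

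$$\sigma_v\zeta_1\cdots\zeta_k=\Big[\alpha_v-M\sum_{i=1}^k(1-\zeta_i)\ge0\Big].$$

Each product is thus a single gate of depth at most $l$. Adding these gates establishes the property for layer $l$.

**Step 2: Choosing the bases**

For real parameters, we use the input layer as the base throughout. By Eq. (9), the circuit has $(N+d)^{O(L)}$ gates.

For rational parameters, let $q$ be the product of all the denominators, taken to be positive. Multiply every hidden weight by $q$, and every bias in layer $l$ by $q^l$. This multiplies the outputs of layer $l$ by $q^l$, which we undo in the output weights. Since $L\le N$, the hidden parameters are now integers of magnitude at most $2^{p'}$, with $p'=(N+d+p)^{O(1)}$.

By induction, the outputs of layer $l$ are nonnegative integers of size at most $(2^{p'}(N+d+1))^l$. So every hidden output is less than $2^P$, for some $P=(N+d+p)^{O(1)}$.

For $l\le c+1$, we use the input layer as the base. For $l>c+1$, we take $j=l-c-1$, and let the $z_i$ be the binary digits of the outputs of layer $j$. With these choices, every expansion in Step 1 has integer coefficients and at most

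$$T=(d+NP+1)(N+1)^{c+1}$$

terms. This bound is the same for all layers.

It remains to compute the digits within the allowed depth. Let $u$ lie in layer $j=l-c-1$. We have already written $h_u$ as an integer combination of at most $T$ gates of depth at most $j$. Replace each coefficient by its residue in $\{0,\dots,2^P-1\}$. Since $0\le h_u<2^P$, the lowest $P$ digits of the new sum are the digits of $h_u$.

Each summand is now a $P$-bit number, and each of its digits is either zero or an existing gate. An addition circuit of size $(T+P)^{O(1)}$ therefore produces the digits of $h_u$ at depth at most $j+c=l-1$, as required. We need at most $N$ addition circuits, so the whole circuit has $(N+d+p)^{O(1)}$ gates.

**Step 3: Replacing gates by positive units**

In either case, $F$ is an affine function of the gates of a threshold circuit of depth at most $L$. Let $m$ be the total number of its inputs and gates. By copying values forward with threshold gates, we arrange the circuit in $L$ layers of at most $m$ gates each. Layer $l$ reads only layer $l-1$, and contains all gates of depth at most $l$.

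We construct a positive network with the following property:

> For each gate $g$ in layer $l$, both $g$ and $-g$ are a constant plus a nonnegative combination of the ReLUs in layer $l$.

Let $\mathbf z$ be the Boolean vector computed by layer $l-1$ of the circuit. For each gate $g$ in layer $l$, Theorem 1 writes each of $g$ and $-g$ as a constant plus $O(m^2\log m)$ terms $R(a(\mathbf z))$. These terms form layer $l$ of the new network.

For $l=1$, we have $\mathbf z=\mathbf x$, and the incoming weights are unconstrained. For $l>1$, each affine function $a(\mathbf z)$ is a constant plus a nonnegative combination of the functions $z_i$ and $-z_i$. By induction, it is a constant plus a nonnegative combination of the ReLUs in layer $l-1$. The incoming weights of layer $l$ are therefore nonnegative.

The same argument expresses $F$ with nonnegative output weights. The resulting positive network has $L$ hidden layers and $O(Lm^3\log m)$ units. The bounds on $m$ from Step 2 give both parts of the theorem. ∎
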